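\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{boxed}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\WCET}{\mathit{WCET}}
\newcommand{\Canon}{\mathtt{Canon}}
\newcommand{\MCanon}{\mathtt{MCanon}}
\newcommand{\MExtra}{\mathtt{MExtra}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\up}{^{\Uparrow}}

\title{Worst Case Execution Time of Diagonal-Free Timed Automata:\\
A Corrected Zone Algorithm with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Al-Bataineh, Reynolds and French gave a zone-based algorithm for the worst
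case execution time (WCET) of a timed automaton, the supremum of the durations
of its runs. Their main theorem says that the algorithm terminates with the
correct value on every diagonal-free automaton. We show that this is false as
stated: on a two-clock automaton with WCET $4$, the algorithm returns
$\infty$. We change two lines of the algorithm and prove the full claim for the
corrected version, for all diagonal-free automata, including those with Zeno
runs, deadlocks and unbounded clocks. The proof is short and uses only
elementary facts about difference bound matrices. It rests on the observation
that elapsed time is carried by one row of the matrix, which is updated by
taking minima and adding constants.
\end{abstract}

\section{Introduction}

The WCET problem for a timed automaton (TA) asks how long its runs can last.
A natural approach is to add a clock $\delta$ that is never reset and to read
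its upper bound during a forward exploration of zones. Cycles cause two
difficulties. The extrapolation that makes the exploration finite must not
spoil the bound on $\delta$, and the search must recognise when this bound
grows without limit.

Al-Bataineh, Reynolds and French \cite{ARF} meet the first difficulty with
\emph{partial extrapolation}, which leaves the constraints on $\delta$ alone.
For the second, they return $\infty$ when a cycle reproduces the zone of the
ordinary clocks while the upper bound of $\delta$ has increased. Their main
result \cite[Theorem~5.1]{ARF} states that this algorithm terminates and is
correct on every diagonal-free TA.\footnote{Everything we say about
\cite{ARF}, including the numbering, refers to its arXiv version.}

That statement cannot be proved, because the cycle test is unsound: the bound
may increase for a few iterations and then stop. The algorithm also reads the
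bound at too few states. We therefore prove the statement for a corrected
algorithm, with the same class of automata, the same definition of WCET, and
the same matrices and operations on them. The corrected algorithm reads the
bound at every state. It returns $\infty$ on a cycle when the zone of the
ordinary clocks repeats and the upper bound of $\delta-x$ has increased for
\emph{every clock $x$ that the cycle bounds from above}.

The proof needs two lemmas. The first says that the bound on $\delta$ is exact
along every path, so finite cycles need no separate treatment. The second is
an explicit formula for the bounds on $\delta-x$ after one edge. Soundness of
the cycle test and termination both follow from this formula. The argument
uses no regions, no classification of cycles into Zeno and non-Zeno, and no
earlier correctness theorem for extrapolation.

\paragraph{Related Work}
Courcoubetis and Yannakakis \cite{CY} solved minimum and maximum delay problems
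using the region graph, so computability is not at issue here. Behrmann, Larsen
and Rasmussen \cite{BLR} gave zone-based algorithms that synthesise the bound
in a time-bounded liveness property. The only earlier correctness argument we
know for the algorithm of \cite{ARF} is the one in its appendix.

Bouyer, Colange and Markey \cite{BCM} compute optimal costs with priced zones
and an abstract inclusion test. They prove termination by a well-quasi-order,
assuming a uniform lower bound on the cost functions, and remark that detecting
iterable cost-divergent cycles symbolically is non-trivial. They also question,
by an example, a 2014 predecessor of \cite{ARF}. Iterability alone is decided
in polynomial time by Deshpande et al.\ \cite{DHSTW}.

Several of our ingredients are borrowed. Partial extrapolation in the form used
here is due to \cite{ARF}. Forgetting the lower bounds of $\delta$ mirrors the
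treatment of the cost clock by Behrmann et al.\ \cite{BFH}, who forget its
upper bounds. The equivalence in Appendix~\ref{app:precise}, and the fact that
extrapolation respects it, are essentially from \cite{BBLP}. We prove that fact
directly, by a negative-cycle argument of the kind used for regions in
\cite{HKSW}. Clocks bounded from above on a cycle are central to the
non-Zenoness test of Herbreteau, Srivathsan and Walukiewicz \cite{HSW}.
Comparing a node with an ancestor and then iterating by monotonicity goes back
to Karp and Miller \cite{KM}. What we add is the counterexamples, the corrected
test, and its analysis through one row of the matrix.

\medskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:old} describes the
algorithm of \cite{ARF} and the counterexamples. Section~\ref{sec:row} states
the two lemmas, Section~\ref{sec:new} the corrected algorithm and the main
theorem, and Section~\ref{sec:cost} its cost. Section~\ref{sec:end} concludes.
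The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Timed Automata}

\begin{defn}
A diagonal-free TA $\A=(\Sigma,L,L_0,L_F,X,I,E)$ consists of finite sets of
actions, locations, initial locations, final locations and clocks, an invariant
$I(l)$ for each location, and a finite set of edges $e=(l,l',a,\lambda,\phi)$
with reset set $\lambda\subseteq X$ and guard $\phi$. Guards and invariants are
conjunctions of constraints $x\sim c$ with $x\in X$, $c\in\mathbb N$ and
${\sim}\in\{<,\le,=,\ge,>\}$. We write $M$ for the largest constant, or $0$ if
there is none.
\end{defn}

A \emph{step} along $e$ waits for some time $d\ge0$ within $I(l)$, checks
$\phi$, resets $\lambda$, and arrives within $I(l')$. A \emph{run} is a finite
or infinite sequence of steps from an initial location with all clocks at zero.
As usual, initial states exist and satisfy their invariants. The \emph{delay}
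of a run is the sum of its waiting times. An infinite run of finite delay is
\emph{Zeno}.

\begin{defn}[{\cite[Definition~4]{ARF}}]\label{def:wcet}
$\WCET(\A)\in[0,\infty]$ is the supremum of the delays of all runs of $\A$.
\end{defn}

The delay of an infinite run is the supremum over its prefixes, so finite runs
suffice here. Invariants are convex, so a step amounts to waiting, checking
\[
 g_e=I(l)\land\phi\land I(l')[\lambda:=0],
\]
and resetting $\lambda$. The last conjunct is $I(l')$ with $0$ substituted for
the clocks in $\lambda$; if this makes it false, the edge is dropped. We say
that $e$ \emph{bounds} $x$ if $g_e$ contains $x<c$, $x\le c$ or $x=c$. We write
$b_e(x)$ for the least such $c$, and put $b_e(x)=\infty$ if there is none.

\subsection{Zones and Difference Bound Matrices}

Let $x_0$ be a variable fixed at $0$, and let $\delta$ be an extra clock that
is never tested or reset. A \emph{difference bound matrix} (DBM) $D$ has one
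constraint $p-q\prec d_{pq}$ for each pair $p,q\in X\cup\{x_0,\delta\}$, where
${\prec}\in\{<,\le\}$ and $d_{pq}\in\mathbb Z\cup\{\infty\}$. We also write $D$
for its set of solutions, a \emph{zone}. Each finite constraint is viewed as an
arc $p\to q$ of weight $d_{pq}$. We use two standard facts \cite{Dill,BY}.
Neither requires the variables to be non-negative.

\begin{itemize}
\item[(F1)] A finite system of difference constraints with real constants is
unsatisfiable iff it has a \emph{negative} simple cycle, meaning one of weight
below $0$, or of weight $0$ with a strict arc. Otherwise, replacing each entry
by the shortest-path bound gives the equivalent \emph{canonical} matrix
$\Canon(D)$, in which $d_{pq}$ is the supremum of $p-q$ over the zone.
\item[(F2)] On a canonical matrix, time elapse $D\up$ deletes the arcs entering
$x_0$ from other vertices. The reset $D[\lambda:=0]$ copies the row and column
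of $x_0$ to those of each $y\in\lambda$. Both operations are exact and preserve
canonicity. Intersection is the entrywise minimum.
\end{itemize}

\subsection{The Partial Extrapolation Abstraction}

The entries of $D$ that do not involve $\delta$ form its \emph{dot block}
$\dot D$. Conditions C1--C3 of \cite{ARF} specify two operations.
\begin{itemize}
\item $\MExtra$ changes only the dot block. It replaces bounds above $M$ by
$\infty$, and bounds below $-M$ by the strict bound $-M$.
\item $\MCanon$ tightens the dot block using paths that avoid $\delta$, and the
other entries using all paths.
\end{itemize}
The successor of $D$ along $e$ is
\[
 \suc(D,e)=\MCanon\bigl(\MExtra\bigl(\MCanon(D\up\land g_e)[\lambda:=0]\bigr)\bigr).
\]
It is undefined if tightening exposes a negative cycle. Let $D_0$ be the matrix
whose bounds are all $\le0$. For a path $\pi$ of edges from an initial location
to $l$, let $D_\pi$ be the result of applying $\suc$ along $\pi$ to $D_0$. When
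it is defined, we call $D_\pi$ and the \emph{symbolic state} $(l,D_\pi)$
\emph{reachable}.

The \emph{row} of a matrix, or of a symbolic state, consists of the numbers
\[
 u_0=d_{\delta x_0},\qquad u_x=d_{\delta x}\quad(x\in X),
\]
with strictness ignored. Thus $u_0$ bounds the elapsed time, and $u_x$ bounds
the time at which $x$ was last reset.

\section{The Al-Bataineh et al.\ WCET Algorithm}\label{sec:old}

Algorithm~3 of \cite{ARF} explores the tree of symbolic states depth first. It
compares each new state $s'$ with its \emph{ancestors}, the earlier states on
its branch (those marked $sts=1$ in \cite{ARF}), and applies the first rule
that fits.
\begin{itemize}
\item[(R1)] If $u_0(s')=\infty$, return $\infty$.
\item[(R2)] If an ancestor $s''$ has the same location and dot block as $s'$,
and $u_0(s')>u_0(s'')$, return $\infty$.
\item[(R3)] If $s'$ equals an ancestor, discard it. Otherwise keep it for
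exploration.
\end{itemize}
If the search is completed, the algorithm returns the largest $u_0$ at a state
\emph{without successors}, or $0$ if there is no such state.

Rule (R2) fails on the following automaton $\B_1$. It has no guards, its
invariants are written below the locations, $l_0$ is initial and $l_3$ is
final.
\[
 \underset{y\le2}{l_0}\ \xrightarrow{\ e_1:\ x:=0\ }\
 \underset{y\le2}{l_1}\ \xrightarrow{\ e_2:\ y:=0\ }\
 \underset{x\le2\,\land\,y\le1}{\overset{\substack{e_3:\ y:=0\\ \curvearrowright}}{l_2}}
 \ \xrightarrow{\ e_4\ }\ \underset{x\le2}{l_3}
\]
The clock $x$ is reset only once, by time $2$, and never exceeds $2$. So no run
lasts longer than $4$. Taking $e_1,e_2,e_3,e_4$ at times $2,2,3,4$ shows that
$\WCET(\B_1)=4$. Here $M=2$, extrapolation changes nothing, and the matrices
are as follows.
\begin{center}
\begin{tabular}{|l|c|l|ccc|}
\hline
Path & Location & Dot block & $u_0$ & $u_x$ & $u_y$\\
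\hline
$e_1$          & $l_1$ & $x=0,\ 0\le y\le2$ & 2 & 2 & 0\\
$e_1e_2$       & $l_2$ & $0\le x\le2,\ y=0$ & 2 & 2 & 2\\
$e_1e_2e_3$    & $l_2$ & $0\le x\le2,\ y=0$ & 3 & 2 & 3\\
$e_1e_2e_3e_3$ & $l_2$ & $0\le x\le2,\ y=0$ & 4 & 2 & 4\\
\hline
\end{tabular}
\end{center}
The second and third lines trigger (R2), and the algorithm returns $\infty$.
Hence \emph{Theorem~5.1 of \cite{ARF} is false as stated}. The correct answer
remains $4$ if one counts only runs that reach the final location, or allows a
run to end by waiting.

The return value has a separate defect. Let $\B_2$ be a chain of three
locations with invariants $x\le2$, $x\le2$ and $x\le1$, and with no guards or
resets. The first edge can be taken at time $2$, so $\WCET(\B_2)=2$ by
Definition~\ref{def:wcet}. The only symbolic state without successors has
$u_0=1$, so the algorithm returns $1$.

\section{Computing WCET from One Row of the Matrix}\label{sec:row}

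The matrices produced by $\MCanon$ need not be canonical. This complication
disappears if we forget the lower bounds of $\delta$. Let $D\dn$ be $D$ with
all arcs $p\to\delta$, $p\ne\delta$, deleted. In $D\dn$ a path between two
other vertices cannot visit $\delta$. In a satisfiable $D$, a shortest path
from $\delta$ has no need to return to $\delta$. Therefore
\begin{equation}\label{eq:canon}
 \MCanon(D)\dn=\Canon(D\dn)\qquad\text{for satisfiable }D.
\end{equation}
Time elapse, guards, resets and $\MExtra$ commute with $\downarrow$ by their
definitions. So the dot block and the row are those of a computation with
ordinary canonical matrices, in which $\delta$ starts at an arbitrary value
$\le0$.\footnote{In \cite{ARF} the target invariant is checked after the reset
instead of within $g_e$. The resulting matrix is the same. By
\eqref{eq:canon}, and its mirror image for the arcs leaving $\delta$, every
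entry is read from the canonical form of a set that does not depend on this
order.}

\begin{lem}\label{lem:precise}
The matrix $D_\pi$ is defined iff some run follows $\pi$. In that case:
\begin{enumerate}
\item[(a)] the last valuation of every such run satisfies $D_\pi$, and
$u_0(D_\pi)$ is the supremum of their delays;
\item[(b)] for an edge $e$ extending $\pi$, the matrix $\suc(D_\pi,e)$ is
defined iff $\dot D_\pi\up\land g_e$ is satisfiable.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:row}
Let $D$ be reachable with row $u$, and let $D'=\suc(D,e)$ have row $u'$. Let
$\lambda$ be the reset set of $e$, and let $m(y)\ge0$ be the infimum of $y$
over $\dot D\up\land g_e$. Then $\dot D'$ and $m$ depend only on $\dot D$ and
$e$, and
\begin{equation}\label{eq:row}
 u'_0=\min_{x\in X}\bigl(u_x+b_e(x)\bigr),\qquad
 u'_y=\begin{cases}
   u'_0 & \text{if } y\in\lambda,\\
   \min\bigl(u_y,\ u'_0-m(y)\bigr) & \text{if } y\in X\setminus\lambda.
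 \end{cases}
\end{equation}
\end{lem}

Formula \eqref{eq:row} shows what is wrong with (R2). The old value $u_0$ does
not occur on the right-hand sides. Further progress depends on the values $u_x$
of the clocks that are bounded, so these are the values to compare.

\section{A Corrected Zone-based Algorithm}\label{sec:new}

Algorithm~\ref{alg:new} differs from the algorithm of \cite{ARF} in the two
lines marked $(\star)$.

\begin{algorithm}[H]
\caption{WCET of a diagonal-free TA}\label{alg:new}
\begin{tabbing}
\qquad\=\quad\=\quad\=\qquad\=\kill
\> $W:=0$;\quad WAIT $:=\{(l,D_0): l\in L_0\}$\\
\> \textbf{while} WAIT $\ne\emptyset$\\
\>\> remove the most recently added state $s$ from WAIT\\
$(\star)$\>\> $W:=\max(W,u_0(s))$\\
\>\> \textbf{for} each edge along which $s$ has a successor $s'$\\
\>\>\> \textbf{if} $u_0(s')=\infty$ \textbf{then return} $\infty$\\
$(\star)$\>\>\> \textbf{else if} an ancestor $s''$ of $s'$ has the same location and dot block,\\
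\>\>\>\> and $u_x(s')>u_x(s'')$ for every clock $x$ bounded by an edge\\
\>\>\>\> of the branch from $s''$ to $s'$ \textbf{then return} $\infty$\\
\>\>\> \textbf{else if} $s'$ equals one of its ancestors \textbf{then} discard $s'$\\
\>\>\> \textbf{else} add $s'$ to WAIT as a child of $s$\\
\> \textbf{return} $W$
\end{tabbing}
\end{algorithm}

\begin{thm}\label{thm:main}
For every diagonal-free TA $\A$, Algorithm~\ref{alg:new} terminates and returns
$\WCET(\A)$.
\end{thm}

On $\B_1$ the loop bounds $x$, and $u_x$ stays at $2$, so the new test never
fires. The third iteration reproduces the second, and the result is $4$.

It would not do to demand an increase for \emph{all} clocks. Take one location
with invariant $y\le1$, a loop resetting $y$, and a clock $x$ that is never
tested or reset. The WCET is infinite although $u_x=0$ throughout.

The same proof shows what remains true of the uncorrected algorithm.

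\begin{cor}\label{cor:old}
The algorithm of \cite{ARF} terminates on every diagonal-free TA $\A$. It
returns $\WCET(\A)$ if (i) $\A$ has no Zeno run, and (ii) every finite run that
cannot be extended ends in a location without outgoing edges.
\end{cor}

Neither hypothesis can be omitted, since $\B_1$ satisfies (ii) and $\B_2$
satisfies (i).

\section{Complexity}\label{sec:cost}

Store with each node, for each clock, the depth of the last edge on its branch
that bounded that clock. The clocks to be compared with a given ancestor are
then found in time $O(|X|)$. A comparison thus still costs $O(|X|^2)$
arithmetic operations, and a successor costs $O(|X|^3)$. Suppose $N$ nodes are
explored and each new state has at most $d$ ancestors at its location. The
total is $O((|X|^3+d|X|^2)\,|E|\,N)$, which has the same form as
\cite[Theorem~6.1]{ARF}. The values of $N$ and $d$ may be larger than there,
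because (R2) may stop the search earlier.

\section{Conclusion and Future Work}\label{sec:end}

Partial extrapolation keeps the upper bound on elapsed time exact, but one
increase of that bound does not show that it diverges. Comparing the latest
reset times of the bounded clocks gives a test that is sound and forces
termination on all diagonal-free TA. We have not implemented the corrected
algorithm. It would be useful to measure how much later its test fires in
practice, and to adapt it to coarser extrapolations.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:precise}}\label{app:precise}

Every operation in $\suc$ turns constraints that hold for a run into
constraints that hold for its continuation. So if a run follows $\pi$, then all
matrices computed on the way are satisfiable, $D_\pi$ is defined, and the last
valuation of the run satisfies it. In particular $u_0(D_\pi)$ is at least the
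delay of the run.

For the converse, write $v\approx w$ if $v(\delta)=w(\delta)$ and, for every
$x\in X$, the values $v(x)$ and $w(x)$ are equal or both exceed $M$. Equivalent
valuations satisfy the same constraints $g_e$, and stay equivalent under equal
delays and resets.

\medskip\noindent
\textbf{Claim.} \emph{Let $P$ be a non-empty canonical DBM implying $x\ge0$ for
all $x\in X$. Every $v\in\MExtra(P)$ is equivalent to a point of $P$.}

\medskip
Extrapolation preserves $x\ge0$, so $v$ is non-negative on $X$. The class $B$
of $v$ is a product of intervals, and so is defined by arcs incident with
$x_0$. Suppose $B\cap P=\emptyset$. By (F1) the arcs of $B$ and $P$ form a
negative simple cycle, which must use arcs of both. It visits $x_0$ only once,
so its arcs from $P$ are consecutive. As $P$ is canonical, they can be replaced
by one arc. Thus a single constraint $p-q\prec d$ of $P$ fails everywhere on
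$B$. It fails at $v$, so $\MExtra$ changed it. Hence $p,q\ne\delta$ and
$|d|>M$.
\begin{itemize}
\item If $d>M$, then $B$ has a point with $p<M+1\le d$ and $q\ge0$.
\item If $d<-M$, then $v(p)-v(q)<-M$. So $v(q)>M$, and $q$ can be made
arbitrarily large within $B$ while $p$ stays fixed.
\end{itemize}
In both cases some point of $B$ satisfies the constraint. This contradiction
proves the claim.

\medskip
Let $R_\pi$ be the set of valuations reached along $\pi$ when $\delta$ starts
at any value $\le0$. We show by induction that if $D_\pi$ is defined, then
$R_\pi\ne\emptyset$, the matrix $D_\pi\dn$ is canonical, and each of its points
is equivalent to a point of $R_\pi$. For the empty path, $D_0\dn=R_\pi$.

Assume this for $\pi$. If $\dot D_\pi\up\land g_e$ is unsatisfiable, then
$D_{\pi e}$ is undefined. Otherwise $(D_\pi\dn)\up\land g_e$ is also
satisfiable, since none of its cycles passes through $\delta$. Let $P$ be its
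canonical form after the reset. Every point of $P$ is equivalent to a point of
$R_{\pi e}$, so a run follows $\pi e$. By the first paragraph $D_{\pi e}$ is
defined, which proves (b). By \eqref{eq:canon},
$D_{\pi e}\dn=\Canon(\MExtra(P))$, and the claim completes the induction.

Finally, by (F1), $u_0(D_\pi)$ is the supremum of $\delta$ over $D_\pi\dn$.
Since $\approx$ preserves $\delta$, this is at most its supremum over $R_\pi$,
which is the supremum of the delays along $\pi$. This proves (a). \qed

\subsection{Proof of Lemma~\ref{lem:row}}

No operation computes a dot entry from an entry involving $\delta$. This gives
the assertion about $\dot D'$, and the one about $m$ holds by definition.

By \eqref{eq:canon} we may compute the row from the canonical matrix $D\dn$.
After time elapse and the guard, the arcs entering $x_0$ are the arcs
$x\to x_0$ of weight $b_e(x)$. Arcs not incident with $x_0$ are unchanged, so
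the shortest path from $\delta$ to a clock $x$ that avoids $x_0$ has weight
$u_x$. Hence the distance from $\delta$ to $x_0$ is $t=\min_x(u_x+b_e(x))$.

The distance from $x_0$ to $y$ is $-m(y)$ by (F1). A path from $\delta$ to $y$
either avoids $x_0$ or visits it, so that distance is $\min(u_y,t-m(y))$. The
reset then copies $t$ to the entries of the clocks in $\lambda$. Lastly,
$\MExtra$ keeps the row and shortens no path, so the final canonicalization
also keeps the row (as observed in \cite[Lemma~4.2]{ARF}). \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:precise}, $\WCET(\A)$ is the supremum of $u_0$ over the
reachable symbolic states.

\paragraph{A finite answer is correct.}
Suppose WAIT becomes empty. Only copies of explored states were discarded, so
the explored states include the initial ones and are closed under successors.
They are therefore all the reachable states, and $W=\WCET(\A)$.

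\paragraph{An infinite answer is correct.}
This is clear if $u_0(s')=\infty$. Otherwise the cycle test fired. Let $\sigma$
be the sequence of edges from $s''$ to $s'$, and let $U$ be the set of clocks
bounded on $\sigma$. All rows on this branch are finite, so by \eqref{eq:row}
every edge of $\sigma$ bounds some clock. In particular $U\ne\emptyset$.

The states $s''$ and $s'$ have the same location and dot block. By
Lemmas~\ref{lem:precise}(b) and~\ref{lem:row}, $\sigma$ can be applied any
number of times, always through the same dot blocks and with the same numbers
$m(y)$. Along $\sigma$, formula \eqref{eq:row} computes the entries
$(u_x)_{x\in U}$ from these entries alone, by taking minima and adding
constants. So every pass applies the same map $F:\mathbb Z^U\to\mathbb Z^U$,
which is monotone and satisfies $F(w+k\mathbf 1)=F(w)+k\mathbf 1$.

For $w=(u_x(s''))_{x\in U}$ the test says that $F(w)\ge w+\mathbf 1$. By
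induction $F^k(w)\ge w+k\mathbf 1$. Since $u_0\ge u_x$ by \eqref{eq:row}, the
value $u_0$ is unbounded on reachable states, and $\WCET(\A)=\infty$.

\paragraph{The algorithm terminates.}
There are finitely many reachable dot blocks, each being the canonical form of
a matrix with bounds in $\{-M,\dots,M,\infty\}$. Hence one constant $C$ bounds
all the numbers $m(y)$.

For each $K$, only finitely many reachable states have $u_0\le K$, because
their remaining entries satisfy
\[
 -K\le d_{p\delta}\le0\le d_{\delta p}\le K\qquad(p\in X\cup\{x_0\}).
\]
Indeed, the entries $d_{p\delta}$ start at $0$ and are only lowered or copied
from each other, and $d_{\delta p}\le u_0$ by \eqref{eq:row}. The other two
inequalities hold because, by Lemma~\ref{lem:precise}(a), the matrix has a
solution with $0\le p\le\delta\le K$.

Suppose the search never stops. By K\"onig's lemma it builds an infinite branch
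$s_0,s_1,\dots$. Its states are distinct and the values $t_n=u_0(s_n)$ are
finite, so $t_n\to\infty$.

Let $V$ be the set of clocks bounded infinitely often on the branch, and let
$x\in V$. By \eqref{eq:row}, $t_{n+1}\le u_x(s_n)+M$ for infinitely many $n$,
and $u_x$ can increase only when $x$ is reset. So $x$ is reset infinitely
often. If its last reset up to $s_n$ is on the edge entering $s_r$, then
\eqref{eq:row} gives
\[
 u_x(s_n)\ \ge\ \min_{r\le k\le n}t_k-C .
\]
Since $r\to\infty$ as $n\to\infty$, we obtain $u_x(s_n)\to\infty$.

Choose $i$ such that only clocks of $V$ are bounded after $s_i$, and such that
the location and dot block of $s_i$ recur together infinitely often. At a
sufficiently late recurrence $s_j$ we have $u_x(s_j)>u_x(s_i)$ for all
$x\in V$. The cycle test then stops the search, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:old}}

On an infinite branch we would again have $t_n\to\infty$. Some location and dot
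block recur infinitely often, so (R2) would fire. Hence the algorithm
terminates.

Now assume (i) and (ii). An answer given by (R1) is correct by
Lemma~\ref{lem:precise}. If (R2) fires, the cycle can be applied any number of
times, as above, so $\A$ has runs with arbitrarily many steps. For this
corollary only, we use the region graph \cite{AD}: it is a finite graph whose
finite and infinite paths from initial states carry exactly the edge sequences
of runs, Zeno runs included. It follows that $\A$ has an infinite run. By (i)
its delay is infinite, so the answer is correct.

If the search is completed, every reachable state was explored and $\WCET(\A)$
is finite. By (i) there is then no infinite run, so every run extends to a
finite run that cannot be extended. By (ii) the symbolic state of the latter
has no successors. Its value $u_0$ was therefore counted, and by
Lemma~\ref{lem:precise}(a) the result is $\WCET(\A)$. \qed

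\end{document}
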